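\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eqp}{\stackrel{p}{\longrightarrow}}
\newcommand{\eql}{\stackrel{d}{\longrightarrow}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{Sharp Limit Theorems for the Alloy-type\\ Random Energy Model with Hopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the partition function of the alloy-type random energy model and its version with hopping, the trace of the semigroup of an Anderson Hamiltonian on a lattice cube with $e^{n+o(n)}$ sites. The potential is a finite mixture of laws with regular upper tails, such as normal laws or Weibull laws with indices above one. The hopping amplitude is $\kappa n+o(n)$ with $\kappa\ge0$, so it may be of the same order as the highest energy levels. A variational problem determines two critical values $\beta^+\le\beta_f$. The law of large numbers holds below $\beta^+$, the usual central limit theorem holds below $\beta^+/2$, and both fail above these points. After a different normalisation the fluctuations remain normal for all $\beta<\beta_f/2$. For $\beta>\beta_f/2$ they are not normal, and they are stable under a differentiability condition which cannot be omitted in general. For normal mixtures without hopping we find the limit law for all parameters, critical ones included. This closes a gap in four of the six zones of the phase diagram of Molchanov and Panov. For normal mixtures, a large $\kappa$ removes the non-normal phase if and only if the dimension is at least four.
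\end{abstract}

\noindent\textbf{Keywords:} random energy model, mixtures, Anderson Hamiltonian, law of large numbers, central limit theorem, stable distribution, phase transition.

\section{Introduction}

The object of this paper is the sum of random exponentials
\begin{equation}\label{model}
\S_n(\beta)=\Tr e^{\beta H_n}=\sum_{j=1}^{|Q_n|}e^{\beta E_{n,j}},\qquad H_n=h_n\Delta+V_n,\qquad \beta>0 .
\end{equation}
Here $Q_n\subset\Z^d$ is a cube with $e^{n+o(n)}$ sites, $\Delta$ is the lattice Laplacian, the potential $V_n$ is i.i.d.\ with a mixture distribution, and $E_{n,j}$ are the eigenvalues of $H_n$. If $h_n=0$, $|Q_n|=\lfloor e^n\rfloor$ and
\begin{equation}\label{two}
V_n(x)\sim\tfrac12\,\NN(0,n)+\tfrac12\,\NN(an,\sigma^2n),\qquad \sigma\ne1,
\end{equation}
then \eqref{model} is the alloy-type random energy model (REM) of Molchanov and Panov \cite{MP}.

With one normal component and $h_n=0$ we have Derrida's REM \cite{D}. Its free energy was found rigorously by Eisele \cite{Ei} and by Olivieri and Picco \cite{OP}, and its fluctuations by Bovier, Kurkova and L\"owe \cite{BKL}. The law of large numbers holds for $\beta<\sqrt2$, the central limit theorem holds for $\beta<\sqrt2/2$, and the limit is stable for $\beta>\sqrt2/2$. Ben Arous, Bogachev and Molchanov \cite{BBM} obtained the same picture for Weibull-type tails, and Kabluchko \cite{K} for sums of random products.

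For the alloy \eqref{two}, the free energy was computed by Grabchak and Molchanov \cite{GrM}. Molchanov and Panov \cite{MP} gave sufficient conditions for the law of large numbers, for the central limit theorem and for stable convergence. These conditions divide the half-plane of parameters $(a,\sigma)$ into six zones. In four of the zones, an interval of values of $\beta$ is covered by neither fluctuation theorem. The same paper motivates the model by a heuristic comparison with the trace of an Anderson semigroup.

Stable limits for the Anderson parabolic problem were proved by G\"artner and Schnitzler \cite{GS}, by Ben Arous, Molchanov and Ram\'irez \cite{BMR2}, and, for one-dimensional white noise, by Kim, Kim and Yi \cite{KKY}. In these works the diffusion constant and the law of the potential are fixed. For a Weibull potential this means $h_n=o(n)$ in our notation. A high eigenvalue is then produced by one dominant site, and perturbation theory applies. For time-dependent diffusion constants, K\"onig and Schmidt \cite{KS} found the asymptotics of the moments.

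Our aim is to find the phase diagram of \eqref{model} whenever $h_n/n\to\kappa\in[0,\infty)$ and the alloy has finitely many components satisfying the tail conditions (A1), (A2) below. The components need not be normal, and need not belong to one family. We obtain the following.
\begin{itemize}
\item The thresholds for the law of large numbers, for the usual central limit theorem and for non-normal fluctuations are determined exactly. Between the last two there may be a further phase, with normal fluctuations that are exponentially smaller than the standard deviation. This phase fills the gap in \cite{MP}.
\item Beyond the last threshold the limit is stable, provided that the value function of a variational problem is differentiable at one point. Without this condition we give bounds on the L\'evy measures of all limit points.
\item For $h_n=o(n)$ the thresholds and the index of stability are those of the REM, as the heuristics in \cite{MP} suggest. For $\kappa>0$ they may change, and in high dimensions the stable phase may disappear.
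\end{itemize}
The critical values of $\beta$ themselves are treated only for normal alloys without hopping. In that case we also give the stable normalisation explicitly; in general we compute only its exponential order.

When $\kappa>0$, a high eigenvalue is produced by a whole island of large values of the potential. We do not know whether the optimal island is unique, and we do not compute exact tail asymptotics. Instead we stretch the large values of the potential by a factor $1+O(1/n)$, and read off the effect from the variational problem by convexity (Lemma~\ref{ratio}).

Section~\ref{sec:and} describes the model and the variational problem. Section~\ref{sec:normal} gives the complete answer for normal alloys without hopping. The general theorems are stated in Section~\ref{sec:main}, and Section~\ref{sec:proofs} contains the proofs. Appendix~\ref{app} compares our results with \cite{MP} zone by zone.

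\section{Anderson parabolic problem with an alloy potential}\label{sec:and}

Let $Q_n=\{1,\dots,\ell_n\}^d$, where $n^{-1}\ln|Q_n|\to1$, and let $h_n\ge0$ satisfy $h_n/n\to\kappa\in[0,\infty)$. As in \cite{MP}, we put $\Delta\psi(x)=\sum_{|y-x|=1}\psi(y)$. The operator $H_n$ acts in $\ell^2(Q_n)$ with zero boundary condition. Thus $\S_n(\beta)$ is the trace of the fundamental solution of $\partial_tu=H_nu$ at time $\beta$. All results and proofs below apply equally to the total mass $\sum_{x,y\in Q_n}e^{\beta H_n}(x,y)$.

The components of the alloy are indexed by a finite set $I$ and have weights $p_i>0$ with sum one. Every distribution on $\R$ is the image of the standard exponential law under a non-decreasing map, so we write
\[
V_n(x)=q_{n,\tau_x}(nw_x),\qquad x\in\Z^d .
\]
Here the functions $q_{n,i}:(0,\infty)\to\R$ are non-decreasing, $\P\{\tau_x=i\}=p_i$, the variables $nw_x$ are standard exponential, and all $\tau_x$, $w_x$ are independent. We assume throughout that the following holds for each $i\in I$.
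\begin{enumerate}
\item[(A1)] There is a function $\varphi_i\in C[0,\infty)\cap C^1(0,\infty)$, with $\varphi_i'>0$ and $w\varphi_i'(w)\to0$ as $w\to0$, such that
\[
\frac{q_{n,i}(nw)}{n}\to\varphi_i(w),\qquad q_{n,i}(nw+z)-q_{n,i}(nw)\to z\varphi_i'(w)
\]
locally uniformly in $w>0$ and $z\in\R$.
\item[(A2)] For every $\eta>0$ there is $C$ such that $q_{n,i}(z)\le Cn+\eta z$ for all $n$ and $z$.
\end{enumerate}

A \emph{normal component} $\NN(a_in,\sigma_i^2n)$ has $q_{n,i}(z)=a_in+\sigma_i\sqrt n\,g(z)$, where $1-\Phi(g(z))=e^{-z}$ and $\Phi$ is the standard normal distribution function. We have $g(z)\le\sqrt{2z}$, and $g(z)\sim1/g'(z)\sim\sqrt{2z}$ as $z\to\infty$. Hence (A1) and (A2) hold with $\varphi_i(w)=a_i+\sigma_i\sqrt{2w}$. A \emph{Weibull component} of index $\varrho_i>1$ has $q_{n,i}(z)=n\varphi_i(z/n)$ with $\varphi_i(w)=a_i+\sigma_iw^{1/\varrho_i}$, and it also satisfies both conditions.

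Put $\varphi=\max_i\varphi_i$. For $s\ge0$ define
\begin{equation}\label{lam}
\lambda(s)=\sup\Bigl\{\kappa\langle\psi,\Delta\psi\rangle+\sum_{x}\psi(x)^2\varphi(s_x):\ \|\psi\|_2=1,\ s_x\ge0,\ \sum_xs_x\le s\Bigr\},
\end{equation}
where $\psi$ runs over finitely supported real functions on $\Z^d$. Informally, $n\lambda(s)$ is the highest eigenvalue that occurs at a given place with probability $e^{-ns}$. Problems of this type go back to G\"artner and Molchanov \cite{GM}. For $0\le r\le\infty$ let
\[
\Psi_r(\beta)=\sup_{0\le s\le r}\{1-s+\beta\lambda(s)\},\qquad P=\Psi_1,\qquad A=\Psi_\infty .
\]
The two critical values are
\begin{equation}\label{crit}
\beta^+=\sup\{\beta:A(\beta)=P(\beta)\},\qquad
\beta_f=\sup_{0\le s<1}\frac{1-s}{\lambda(1)-\lambda(s)},
\end{equation}
with the convention $1/0=\infty$. The value $\beta_f$ is the freezing point. Indeed, directly from the definition,
\begin{equation}\label{freeze}
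P(\beta)>\beta\lambda(1)\ \text{ if }\beta<\beta_f,\qquad
\Psi_r(\beta)<\beta\lambda(1)\ \text{ if }\beta>\beta_f\text{ and }r<1,
\end{equation}
and $P(\beta)=\beta\lambda(1)$ for $\beta\ge\beta_f$.

\begin{prop}\label{var}
\begin{enumerate}[(i)]
\item The function $\lambda$ is continuous and non-decreasing, $\varphi\le\lambda\le\varphi+2d\kappa$, and $\lambda(0)=\varphi(0)+2d\kappa$. In particular, $\lambda=\varphi$ if $\kappa=0$.
\item At every $s>0$ there are finite one-sided derivatives $\lambda'_-(s)\le\lambda'_+(s)$, and they coincide outside a countable set. If $\lambda(s)>\lambda(0)$, then $\lambda_-'(s)>0$.
\item We have $0<\beta^+\le\beta_f$, and $A(\beta)/\beta$ is strictly decreasing on $(0,\beta^+)$.
\item We have $\beta_f<\infty$ if and only if $\lambda(1)>\lambda(0)$, and then $\beta_f\ge1/\lambda_-'(1)$.
\end{enumerate}
\end{prop}

The proof is given in Section~\ref{pf:var}.

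\section{Limit laws for normal alloys without hopping}\label{sec:normal}

For a L\'evy measure $\nu$ on $(0,\infty)$, let $F_\nu$ be the law with characteristic function
\[
t\mapsto\exp\int_0^\infty\bigl(e^{\mathrm itz}-1-\mathrm it(z\wedge1)\bigr)\,\nu(dz).
\]
If $\nu((z,\infty))=z^{-\alpha}$ with $0<\alpha<2$, this is a totally skewed $\alpha$-stable law, which we denote by $F_\alpha$.

In this section $h_n=0$, the number of sites is $N=\lfloor e^n\rfloor$, and the components are $\NN(a_in,\sigma_i^2n)$ with distinct pairs $(a_i,\sigma_i)$. Then $\lambda(s)=\max_i(a_i+\sigma_i\sqrt{2s})$. Among the indices with $a_i+\sqrt2\sigma_i=\lambda(1)$, take the one with the smallest $\sigma_i$, and denote its parameters by $\sigma_*$, $p_*$. Let $I(\beta)$ be the set of indices that maximise $\beta a_i+\beta^2\sigma_i^2/2$, and put
\[
\omega(\beta)=\frac{\sum_{i\in I(\beta)}p_i\bigl(1+\operatorname{sgn}(\sqrt2-\beta\sigma_i)\bigr)}{2\sum_{i\in I(\beta)}p_i},\qquad\operatorname{sgn}0=0 .
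\]

\begin{prop}\label{normal}
\begin{enumerate}[(i)]
\item For every $\beta>0$,
\[
\frac{\S_n(\beta)}{\E\S_n(\beta)}\eqp\omega(\beta),\qquad
\frac{\S_n(\beta)-\E\S_n(\beta)}{\sqrt{\Var\S_n(\beta)}}\eql\NN\bigl(0,\omega(2\beta)\bigr).
\]
\item If $\beta\le\beta_f/2$, then $(\S_n(\beta)-m_n)/b_n\eql\NN(0,1)$ for some deterministic $m_n$, $b_n$.
\item If $\beta>\beta_f/2$, then $(\S_n(\beta)-m_n)/\gamma_n\eql F_\alpha$ for some deterministic $m_n$, where
\begin{equation}\label{gam}
\alpha=\frac{\sqrt2}{\beta\sigma_*},\qquad
\gamma_n=\Bigl(\frac{p_*}{2\sqrt{\pi n}}\Bigr)^{1/\alpha}e^{\beta n\lambda(1)} .
\end{equation}
\end{enumerate}
\end{prop}

The proof is given in Section~\ref{pf:normal}. The case of one component goes back to \cite{BKL}. For the model \eqref{two}, the proposition covers every triple $(a,\sigma,\beta)$. The values of $\beta^+$ and $\beta_f$ for that model are listed in Appendix~\ref{app}.

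\section{Main results}\label{sec:main}

We return to the setting of Section~\ref{sec:and}. The dimension is arbitrary, $h_n/n\to\kappa\in[0,\infty)$, and the components satisfy (A1) and (A2).

\begin{thm}[Law of large numbers]\label{lln}
For every $\beta>0$ we have $n^{-1}\ln\S_n(\beta)\eqp P(\beta)$ and $n^{-1}\ln\E\S_n(\beta)\to A(\beta)$. Moreover,
\[
\frac{\S_n(\beta)}{\E\S_n(\beta)}\eqp
\begin{cases}1,&\beta<\beta^+,\\ 0,&\beta>\beta^+.\end{cases}
\]
\end{thm}

\begin{thm}[Central limit theorem]\label{clt}
\begin{enumerate}[(i)]
\item We have
\[
\frac{\S_n(\beta)-\E\S_n(\beta)}{\sqrt{\Var\S_n(\beta)}}\eql
\begin{cases}\NN(0,1),&\beta<\beta^+/2,\\ 0,&\beta>\beta^+/2.\end{cases}
\]
\item For every $\beta<\beta_f/2$ there are deterministic $m_n$ and $b_n=e^{nP(2\beta)/2+o(n)}$ such that
\[
\frac{\S_n(\beta)-m_n}{b_n}\eql\NN(0,1).
\]
\end{enumerate}
\end{thm}

\begin{thm}[Convergence to stable laws]\label{stable}
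Let $\beta>\beta_f/2$, and put $\alpha_1=1/(\beta\lambda_+'(1))$ and $\alpha_2=1/(\beta\lambda'_-(1))$. Then $0<\alpha_1\le\alpha_2<2$, and there are deterministic $m_n$ and $\gamma_n=e^{\beta n\lambda(1)+o(n)}$ with the following properties.
\begin{enumerate}[(i)]
\item If $\lambda$ is differentiable at $1$, then
\[
\frac{\S_n(\beta)-m_n}{\gamma_n}\eql F_\alpha,\qquad\alpha=\frac1{\beta\lambda'(1)} .
\]
If in addition $\beta>\beta_f$, then $\alpha<1$, and $\S_n(\beta)/\gamma_n$ converges to the positive stable law with Laplace transform $\exp\{-\Gamma(1-\alpha)t^\alpha\}$.
\item In general, every subsequence of $(\S_n(\beta)-m_n)/\gamma_n$ has a further subsequence converging to some $F_\nu$. The tail $\bar\nu(z)=\nu((z,\infty))$ satisfies
\begin{equation}\label{nub}
\bar\nu(1)=1,\qquad (z'/z)^{-\alpha_2}\le\frac{\bar\nu(z')}{\bar\nu(z)}\le(z'/z)^{-\alpha_1}\quad(0<z<z').
\end{equation}
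In particular, no normalisation gives a non-degenerate normal limit.
\end{enumerate}
\end{thm}

\begin{rem}
Suppose that $\beta_f<\infty$. The intermediate phase $\beta^+/2<\beta<\beta_f/2$ is absent exactly when the graph of $\lambda$ lies below some line through $(1,\lambda(1))$. Indeed, the line with slope $1/b$ has this property if and only if $A(b)=b\lambda(1)$. This equality gives $\beta_f\le b\le\beta^+$. Conversely, it holds for $b=\beta_f$ if $\beta^+=\beta_f$. So the new phase is caused by a failure of concavity, and it does not occur in the classical REM.
\end{rem}

\begin{rem}\label{corner}
The parameter $n$ need not be an integer. Cubes with $e^{cn}$ sites reduce to our setting by renaming $cn$ as $n$, and the condition in Theorem~\ref{stable}(i) becomes differentiability of $\lambda$ at $c$. By Proposition~\ref{var}, it holds for all but countably many $c$.

The condition cannot be omitted. Take $h_n=0$, $\lfloor e^n\rfloor$ sites, and two Weibull components of index $\varrho$ with $a_1+\sigma_1=a_2+\sigma_2$ and $\sigma_1\ne\sigma_2$. For $\beta>\beta_f/2$ the limit is $F_\nu$ with $\bar\nu(z)=\sum_ip_iz^{-\varrho/(\beta\sigma_i)}$, which is not stable; see Section~\ref{pf:normal}.
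\end{rem}

If $h_n=o(n)$, then $\lambda=\varphi$, so the hopping affects neither the thresholds nor the index $\alpha$. The next statement shows that this is no longer true for $\kappa>0$.

\begin{prop}\label{dim}
Let $\varphi_i(w)=a_i+c_iw^{1/\varrho}$ with a common $\varrho>1$; normal alloys correspond to $\varrho=2$.
\begin{enumerate}[(i)]
\item If $d<2\varrho$, then $\beta_f<\infty$ for every $\kappa$.
\item If $d\ge2\varrho$, there is $\kappa_c\in(0,\infty)$ such that $\beta_f=\infty$ if and only if $\kappa\ge\kappa_c$. For these $\kappa$ the fluctuations are normal at every $\beta>0$.
\item If there is one component and $\kappa>0$, then $\lambda_+'(1)<\varphi'(1)$. Thus the index in Theorem~\ref{stable}(i) is strictly larger than in the model without hopping.
\end{enumerate}
\end{prop}

The threshold in (ii) is a counterpart of Weinstein's excitation threshold for the discrete nonlinear Schr\"odinger equation \cite{W}.

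\section{Proofs}\label{sec:proofs}

Below, $C$ denotes constants that do not depend on $n$. Inequalities involving $n$ are claimed for all sufficiently large $n$.

\subsection{Proof of Proposition~\ref{var}}\label{pf:var}

\textbf{1.} The bounds in (i) follow from $\|\Delta\|=2d$ and from the choice $\psi=\delta_0$. The value of $\lambda(0)$ follows from $\sup\langle\psi,\Delta\psi\rangle=2d$. If $s<s'$ and $\sum s_x\le s'$, multiplication by $s/s'$ changes each $s_x$ by at most $s'-s$. Since $\varphi$ is locally uniformly continuous, $\lambda$ is continuous.

\textbf{2.} The function $\lambda$ is the supremum of the functions
\[
f(s)=\kappa\langle\psi,\Delta\psi\rangle+\sum_x\psi(x)^2\varphi_{i_x}(sb_x),\qquad i_x\in I,\quad b_x\ge0,\quad\sum_xb_x\le1 .
\]
Put $\chi_i(w)=w\varphi_i'(w)$ and $\chi_i(0)=0$, so that $\chi_i$ is continuous on $[0,\infty)$. Then $sf'(s)=\sum_x\psi(x)^2\chi_{i_x}(sb_x)$. Hence the derivatives $f'$ are uniformly bounded and equicontinuous on compact subsets of $(0,\infty)$.

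We now use Danskin's argument \cite{Da}. Fix $s>0$, and let $\Theta$ be the compact set of limit points of $f_k'(s)$ along sequences with $f_k(s)\to\lambda(s)$. For $\theta\in\Theta$ we have $\lambda(s+t)-\lambda(s)\ge t\theta-o(|t|)$. Conversely, choose $f_t$ with $f_t(s+t)\ge\lambda(s+t)-t^2$. Then $f_t(s)\to\lambda(s)$ as $t\to0$, and $\lambda(s+t)-\lambda(s)\le tf_t'(s)+o(|t|)$. Therefore $\lambda'_+(s)=\max\Theta$ and $\lambda'_-(s)=\min\Theta$. It is classical that a real function has unequal one-sided derivatives at no more than countably many points.

Let $\lambda(s)>\lambda(0)$. A nearly optimal $f$ satisfies $f(s)-f(0)\ge(\lambda(s)-\lambda(0))/2$. So there is $\eps>0$, independent of $f$, such that $\psi^2$ gives mass at least $\eps$ to $\{x:sb_x\ge\eps\}$. Since the $\chi_i$ are positive on $[\eps,s]$, we get $\min\Theta>0$.

\textbf{3.} By (A2), $\lambda(s)=o(s)$ as $s\to\infty$. So the supremum defining $A$ is attained. For small $\beta$ the value at $s=0$ exceeds all values at $s\ge1$, and hence $\beta^+>0$.

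Let $\beta<\beta^+$, and let $s$ be a maximiser for $A(\beta)$. We claim that $s<1$. Choose $\beta'>\beta$ with $A(\beta')=P(\beta')$, and a maximiser $s'\le1$ for $A(\beta')$. Then
\[
(s-s')/\beta\le\lambda(s)-\lambda(s')\le(s-s')/\beta',
\]
so $s\le s'$. If $s=s'=1$, maximality gives $\beta\lambda_+'(1)\le1\le\beta\lambda_-'(1)$, and the same for $\beta'$. By (ii) this forces $\beta=\beta'$, a contradiction.

The claim gives $P(\beta)>\beta\lambda(1)$, whence $\beta^+\le\beta_f$. For $0<b<\beta$ it also gives $A(b)/b\ge\lambda(s)+(1-s)/b>A(\beta)/\beta$.

\textbf{4.} If $\lambda(1)=\lambda(0)$, then $\beta_f=\infty$. Otherwise $\lambda'_-(1)>0$. The ratio in \eqref{crit} is then continuous on $[0,1)$ and tends to $1/\lambda_-'(1)$ as $s\to1$. This proves (iv). \qed

\subsection{Auxiliary estimates}

\textbf{1. Reduction to a field with finite range of dependence.} We start from the Feynman--Kac expansion
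\[
e^{\beta H_n}(x,x')=\sum_{k\ge0}h_n^k\sum_{x=x_0,\dots,x_k=x'}\int\exp\Bigl\{\sum_{j=0}^kt_jV_n(x_j)\Bigr\}\,dt .
\]
The inner sum is over nearest-neighbour paths in $Q_n$. The integral is over the simplex $\{t_j\ge0,\ \sum t_j=\beta\}$, whose volume is $\beta^k/k!$. Put
\[
R=\lceil n^2\rceil,\qquad J=(2R+1)^d .
\]
Let $u(x)$ be the part of the expansion with $k\le R$ and $x'=x$. (For the total mass, sum also over $x'$.) For $B\subset Q_n$ put $Y_B=\sum_{x\in B}u(x)$, and let $B^+$ be the set of sites of $\Z^d$ within $\ell^\infty$-distance $R$ of $B$.

We have $u(x)\ge e^{\beta V_n(x)}$ and $\sum_{k>R}(2d\beta h_n)^k/k!\le e^{-2R+Cn}\le e^{-n^2}$. Let $H_D$ denote the restriction of $H_n$ to $D\subset Q_n$. It follows that
\begin{equation}\label{loc}
Y_{Q_n}\le\S_n(\beta)\le(1+|Q_n|e^{-n^2})Y_{Q_n},\qquad \Tr e^{\beta H_D}\le2Y_D .
\end{equation}

The variable $Y_B$ is a non-decreasing function of the potential on $B^+$. In particular, the field $u$ is $2R$-dependent. The residues modulo $2R+1$ split $Q_n$ into $J$ \emph{classes}, on each of which the $u(x)$ are independent. Hence, for $T\le\infty$,
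\begin{equation}\label{varup}
\Var\sum_{x\in B}(u(x)\wedge T)\le J\sum_{x\in B}\E(u(x)\wedge T)^2 .
\end{equation}
Call $x$ \emph{interior} if $\{x\}^+\subset Q_n$. At all interior sites $u(x)$ has the same law, and $U$ denotes a variable with this law. At the other sites $u(x)$ is stochastically smaller than $U$.

Finally, $Y_B$ is a mixture, with positive deterministic weights, of the functions $\exp\{\beta\sum_yl_yV_n(y)\}$, where $l$ is a probability vector on $B^+$. By Jensen's inequality, for each potential $V$ there is a probability vector $\mu$ on $B^+$ such that
\begin{equation}\label{conv}
\ln Y_B(V')\ge\ln Y_B(V)+\beta\sum_{y\in B^+}\mu_y\bigl(V'(y)-V(y)\bigr)\qquad\text{for all }V' .
\end{equation}

\medskip
\textbf{2. Tails and moments.} Put $L=RJ^3$, and call $B\subset Q_n$ \emph{small} if $1\le|B|\le L^d$. For $0<\delta<1$ let
\[
\zeta=\zeta(B,\delta)=\sum_{y\in B^+}(w_y-\delta)_+ .
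\]

\begin{lem}\label{tails}
The following statements hold uniformly in small sets $B$.
\begin{enumerate}[(a)]
\item For $\theta,\delta\in(0,1)$ we have $\E e^{\theta n\zeta}\le2$.
\item For $S<\infty$ and $\eta>0$ there is $\delta$ such that $Y_B\le e^{\beta n(\lambda(\zeta)+\eta)}$ for every configuration with $\zeta\le S$.
\item For $s\ge0$ and $\eta>0$ we have $\P\{U\ge e^{\beta n(\lambda(s)-\eta)}\}\ge e^{-n(s+\eta)}$.
\item For $v>\lambda(1)$ there is $\eps>0$ such that $\P\{Y_B>e^{\beta nv}/2\}\le e^{-(1+\eps)n}$.
\item For $p>0$ and $0\le r<\infty$,
\[
\E\bigl(Y_B\wedge e^{\beta n\lambda(r)}\bigr)^p\le e^{n(\Psi_r(p\beta)-1)+o(n)},\qquad \E Y_B^p\le e^{n(A(p\beta)-1)+o(n)} .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) The expectation equals $(1+e^{-\delta n}\theta/(1-\theta))^{|B^+|}$, and $|B^+|$ grows polynomially.

(b) Put $s_y=(w_y-\delta)_+$. By (A1) and the uniform continuity of $\varphi$ on $[0,S+1]$, for small $\delta$ we have
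\[
V_n(y)\le q_{n,\tau_y}(n(\delta+s_y))\le n(\varphi(s_y)+\eta/2),\qquad y\in B^+ .
\]
By \eqref{lam}, the largest eigenvalue $E$ of $H_{B^+\cap Q_n}$ is at most $n(\lambda(\zeta)+\eta/2)+2d|h_n-\kappa n|$. It remains to use $Y_B\le|B^+|e^{\beta E}$.

(c) Choose $\psi$ with finite support $D$, and numbers $s_y>0$, $y\in D$, with sum at most $s+\eta/2$, for which the functional in \eqref{lam} exceeds $\lambda(s)-\eta/2$. Translate $D$ so that its sites are interior. Consider the event that $w_y\ge s_y$ and $\varphi_{\tau_y}(s_y)=\varphi(s_y)$ for all $y\in D$. Its probability is at least $C^{-1}e^{-n(s+\eta/2)}$. On this event, \eqref{loc} gives
\[
2Y_D\ge e^{\beta\langle\psi,H_n\psi\rangle}\ge e^{\beta n(\lambda(s)-\eta/2)},
\]
so $u(y)\ge e^{\beta n(\lambda(s)-\eta)}$ for some $y\in D$. A union bound over $D$ proves (c).

(d) Choose $S>1$ and $\eta>0$ with $\lambda(S)+\eta<v$. By (b), the event implies $\zeta>S$. Now apply (a) with $\theta S>1$.

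(e) By (b) with $S=r$, the truncated variable is at most $e^{\beta n(\lambda(\zeta\wedge r)+\eta)}$. Moreover,
\[
p\beta\lambda(\zeta\wedge r)\le\Psi_r(p\beta)-1+\theta\zeta+(1-\theta)r .
\]
Apply (a), and let $\eta\to0$ and $\theta\to1$. The same argument bounds $\E[Y_B^p;\zeta\le S]$ for any fixed $S$. By (A2), $Y_B^p\le e^{Cn+n\zeta/4}$, with $C$ independent of $\delta$ and $S$. So (a) gives $\E[Y_B^p;\zeta>S]\le2e^{Cn-Sn/4}$, which is negligible for large $S$.
\end{proof}

By \eqref{loc} and (e), the $L^2$-norm of $\S_n(\beta)-Y_{Q_n}$ is at most $e^{-n^2/2}$. All our normalisations are of order $e^{O(n)}$. \emph{We may therefore replace $\S_n(\beta)$ by $Y_{Q_n}$ in all proofs.}

\medskip
\textbf{3. A lower bound for the variance.} For $\lambda(1)<v\le\infty$ put
\[
W_v=\sum_{x\in Q_n}\bigl(u(x)\wedge e^{\beta nv}\bigr),
\]
so that $W_\infty=Y_{Q_n}$. For finite $v$, parts (d) and (e) of Lemma~\ref{tails} give
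\begin{equation}\label{trunc}
\P\{W_v\ne Y_{Q_n}\}\to0,\qquad
\sum_{x\in Q_n}\E\bigl(u(x)\wedge e^{\beta nv}\bigr)^p\le e^{nP(p\beta)+np\beta(v-\lambda(1))+o(n)} .
\end{equation}

\begin{lem}\label{lowvar}
For finite $v>\lambda(1)$ we have $\Var W_v\ge e^{nP(2\beta)-o(n)}$. Moreover, $\Var W_\infty=e^{nA(2\beta)+o(n)}$.
\end{lem}

\begin{proof}
The upper bound for $W_\infty$ follows from \eqref{varup} and Lemma~\ref{tails}(e).

Non-decreasing functions of independent variables are non-negatively correlated \cite{EPW}. Hence $\Var W_v\ge e^{n-o(n)}\Var X$, where $X=U\wedge e^{\beta nv}$ and $U=u(x)$ for an interior site $x$. Fix $s\ge0$ and $\eta\in(0,1)$. If $v$ is finite, we also require $s+\eta<1$. By Lemma~\ref{tails}(c),(d), the event
\[
\Omega=\Bigl\{e^{\beta n(\lambda(s)-\eta)}\le U\le e^{\beta nv}/2,\quad\max_{y\in\{x\}^+}w_y\le s+2\Bigr\}
\]
has probability at least $e^{-n(s+\eta)}/2$.

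Let $X^y$ be the value of $X$ after $w_y$ is replaced by $w_y+\eta$. The law of $w_y+\eta$ has density at most $e^{\eta n}$ with respect to the law of $w_y$. So $\E(X^y-\E X)^2\le e^{\eta n}\Var X$, and therefore
\[
\E(X^y-X)^2\le4e^{\eta n}\Var X .
\]
On $\Omega$ the replacement raises $V_n(y)$ by at least $q_{n,\tau_y}(n(w_y+\eta))-q_{n,\tau_y}(n(w_y+\eta/2))$, which is at least $1$ by (A1). In \eqref{conv} with $B=\{x\}$, some site $y$ has $\mu_y\ge1/J$. For this site, $X^y-X\ge\beta U/J$ on $\Omega$. Summing over $y\in\{x\}^+$, we get
\[
4Je^{\eta n}\Var X\ge\beta^2J^{-2}\,\E[U^2;\Omega]\ge e^{n(2\beta\lambda(s)-s-2\beta\eta-\eta)-o(n)} .
\]
Let $\eta\to0$ and optimise over $s$.
\end{proof}

\subsection{Proof of Theorem~\ref{lln}}

\textbf{1.} Parts (c) and (e) of Lemma~\ref{tails} give $\E Y_{Q_n}=e^{nA(\beta)+o(n)}$. The upper bound for $n^{-1}\ln Y_{Q_n}$ follows from \eqref{trunc} with $p=1$ and Markov's inequality, on letting $v\downarrow\lambda(1)$.

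For the lower bound, let $s+\eta<1$. Some class contains $e^{n-o(n)}$ interior sites. The number of these sites with $u(x)\ge e^{\beta n(\lambda(s)-\eta)}$ is binomial, with mean at least $e^{n(1-s-\eta)-o(n)}$. With probability tending to one it exceeds half of its mean. Optimising over $s$ and $\eta$, we get $n^{-1}\ln Y_{Q_n}\eqp P(\beta)$. If $\beta>\beta^+$, then $P(\beta)<A(\beta)$, and so $Y_{Q_n}/\E Y_{Q_n}\eqp0$.

\textbf{2.} Let $\beta<\beta^+$, and choose $p\in(1,2)$ with $p\beta<\beta^+$. As in \cite{BBM,MP}, we use the von Bahr--Esseen inequality \cite{BE}: for independent centred variables, $\E|\sum X_j|^p\le2\sum\E|X_j|^p$. Applying it in each class, we obtain
\[
\E|Y_{Q_n}-\E Y_{Q_n}|^p\le CJ^{p-1}\sum_x\E u(x)^p\le e^{nA(p\beta)+o(n)} .
\]
By Proposition~\ref{var}(iii), $A(p\beta)<pA(\beta)$. Hence $Y_{Q_n}/\E Y_{Q_n}\to1$ in $L^p$. \qed

\subsection{Proof of Theorem~\ref{clt}}

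We use Theorem~2.6 of Chen and Shao \cite{CS}. If $(X_x)$ is a centred $m$-dependent field on a finite subset of $\Z^d$, $\Var\sum X_x=1$ and $2<p\le3$, then
\begin{equation}\label{cs}
\sup_z\Bigl|\P\Bigl\{\sum_xX_x\le z\Bigr\}-\Phi(z)\Bigr|\le75(10m+1)^{(p-1)d}\sum_x\E|X_x|^p .
\end{equation}
In our case $m=2R$, so the prefactor is polynomial in $n$.

\textbf{1.} Let $2\beta<\beta^+$, and choose $p\in(2,3]$ with $p\beta<\beta^+$. By Lemmas~\ref{tails}(e) and~\ref{lowvar}, the bound \eqref{cs} for the standardised sum $W_\infty$ is at most
\[
\exp\{n(A(p\beta)-pA(2\beta)/2)+o(n)\}.
\]
This tends to zero by Proposition~\ref{var}(iii).

\textbf{2.} Let $2\beta>\beta^+$, so that $P(2\beta)<A(2\beta)$. For $v$ close to $\lambda(1)$, formulas \eqref{varup}, \eqref{trunc} and Lemma~\ref{lowvar} give $\Var W_v=o(\Var W_\infty)$. By the Cauchy--Schwarz inequality and Lemma~\ref{tails}(d),(e),
\[
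\E|W_\infty-W_v|\le\Bigl(\sum_x\E u(x)^2\Bigr)^{1/2}\Bigl(\sum_x\P\{u(x)>e^{\beta nv}\}\Bigr)^{1/2}=o\bigl(\sqrt{\Var W_\infty}\bigr).
\]
So the standardised sum $W_\infty$ tends to zero in $L^1$. This completes the proof of (i).

\textbf{3.} Let $2\beta<\beta_f$. Put $m_n=\E W_v$ and $b_n^2=\Var W_v$. The third moments of the summands of $W_v$ are at most $e^{\beta nv}$ times their second moments. By \eqref{trunc} and Lemma~\ref{lowvar}, the bound \eqref{cs} with $p=3$ for $(W_v-m_n)/b_n$ is at most
\[
\exp\bigl\{n\bigl(\beta\lambda(1)-P(2\beta)/2+3\beta(v-\lambda(1))\bigr)+o(n)\bigr\}.
\]
By \eqref{freeze}, this tends to zero if $v$ is close to $\lambda(1)$. Since $\P\{W_v\ne Y_{Q_n}\}\to0$, the convergence in (ii) follows.

By the convergence of types theorem, the sequences $b_n$ obtained from different such $v$ are asymptotically equivalent. We may therefore let $v\downarrow\lambda(1)$ in the upper bound given by \eqref{varup} and \eqref{trunc}. Together with Lemma~\ref{lowvar}, this yields $n^{-1}\ln b_n\to P(2\beta)/2$. \qed

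\subsection{Proof of Theorem~\ref{stable}}\label{pf:stable}

Since $\beta_f<\infty$, Proposition~\ref{var} gives $\lambda_-'(1)>0$ and
\begin{equation}\label{al}
0<\alpha_1\le\alpha_2\le\beta_f/\beta<2 .
\end{equation}
In particular, $\lambda(s)<\lambda(1)<\lambda(s')$ whenever $s<1<s'$.

\medskip
\textbf{1. Ratios of tails.} The following lemma is the main step.

\begin{lem}\label{ratio}
Let $B=B_n$ be a small set of interior sites, and put $G(y)=\P\{\ln Y_B>y\}$. If $y_n/n\to\beta\lambda(1)$ and $z>0$, then
\[
e^{-\alpha_2z}\le\liminf_{n\to\infty}\frac{G(y_n+z)}{G(y_n)}\le\limsup_{n\to\infty}\frac{G(y_n+z)}{G(y_n)}\le e^{-\alpha_1z}.
\]
\end{lem}

\begin{proof}
\emph{Choice of constants.} Fix $0<\eps<\min\{1,\lambda'_-(1)\}$. Choose $r\in(0,1/2)$ such that
\begin{gather}
\Bigl|\frac{\lambda(1\pm r)-\lambda(1)}{\pm r}-\lambda'_\pm(1)\Bigr|\le\frac\eps3,\label{c1}\\
w\,|\varphi_i'(w')-\varphi_i'(w)|\le\frac\eps3\qquad\text{for }i\in I,\quad 0<w\le3,\quad|w'-w|\le rw .\label{c2}
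\end{gather}
Condition \eqref{c2} can be met because $w\varphi_i'(w')=(w/w')\chi_i(w')$, and $\chi_i$ is bounded and uniformly continuous on $[0,5]$. Next choose $\eta\in(0,\eps)$ such that
\begin{equation}\label{c3}
2\eta<\lambda(1)-\lambda(1-\eps),\qquad\lambda\bigl((1\pm r)(1+\eta)\bigr)+2\eta\le\lambda(1\pm r)+r\eps/3 .
\end{equation}
Finally, take $\delta$ from Lemma~\ref{tails}(b) for this $\eta$ and $S=3$.

\emph{The typical part of the tail event.} Let $k$ be the number of $x\in B^+$ with $w_x>\delta$, let $k_0=\lceil3/\delta\rceil$, and put
\[
\Omega_n=\{\ln Y_B>y_n,\ \ \zeta\le1+\eta,\ \ k\le k_0\}.
\]
Lemma~\ref{tails}(c), with $s\downarrow1$, gives $G(y_n)\ge e^{-n-o(n)}$. By Lemma~\ref{tails}(a), the probability of $\zeta>1+\eta$ is exponentially smaller than this. The same is true of $\P\{k>k_0\}\le|B^+|^{k_0}e^{-3n}$. Thus
\begin{equation}\label{typ}
\P(\Omega_n)=(1-o(1))\,G(y_n).
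\end{equation}
On $\Omega_n$ we have $w_x\le3$ for all $x\in B^+$. Also, $\lambda(\zeta)+\eta\ge\lambda(1)-o(1)$ by Lemma~\ref{tails}(b). So \eqref{c3} gives $|\zeta-1|\le\eps$ on $\Omega_n$.

\emph{Stretching.} For $t>-1$, let $T_t$ be the bijection that keeps the types $\tau_x$ and replaces $w_x$ by $w_x+t(w_x-\delta)_+$ for $x\in B^+$. It multiplies each of the $k$ overshoots above $\delta$, and hence $\zeta$, by $1+t$. The change of variables formula gives
\begin{equation}\label{cov}
\P(T_t\Omega_n)=\E\bigl[(1+t)^ke^{-nt\zeta};\,\Omega_n\bigr].
\end{equation}
For a configuration in $\Omega_n$, take $\mu$ from \eqref{conv} and put
\[
D=\sum_{x\in B^+}\mu_x\,(w_x-\delta)_+\,\varphi'_{\tau_x}(w_x).
\]
For $|t|\le r$, the coordinates moved by $T_t$ stay in $[\delta,5]$. So (A1) makes all the terms $o(1)$ below uniform on $\Omega_n$.

We first take $t=\pm r$. By \eqref{conv}, the first limit in (A1), the mean value theorem and \eqref{c2},
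\[
\frac{\ln Y_B\circ T_t}{\beta n}\ge\lambda(1)+tD-\frac{r\eps}3-o(1).
\]
By Lemma~\ref{tails}(b), the left side is at most $\lambda((1+t)(1+\eta))+\eta$. With \eqref{c3} we get $tD\le\lambda(1+t)-\lambda(1)+2r\eps/3$. Using both signs of $t$ and \eqref{c1}, we conclude that
\begin{equation}\label{D}
\lambda'_-(1)-\eps\le D\le\lambda_+'(1)+\eps\qquad\text{on }\Omega_n .
\end{equation}

We now take $t=\theta/n$ with a fixed $\theta\in\R$. By \eqref{conv} and the second limit in (A1),
\[
\ln Y_B\circ T_{\theta/n}\ge\ln Y_B+\beta\theta D-o(1)\qquad\text{on }\Omega_n .
\]
If $\theta>0$ and $\beta\theta(\lambda'_-(1)-\eps)>z$, then \eqref{D} shows that $T_{\theta/n}\Omega_n\subset\{\ln Y_B>y_n+z\}$. So \eqref{typ} and \eqref{cov} give
\[
G(y_n+z)\ge(1-o(1))\,e^{-\theta(1+\eps)}\,G(y_n).
\]
If $\theta<0$ and $\beta|\theta|(\lambda'_+(1)+\eps)<z$, then $T_{\theta/n}\Omega_n\subset\{\ln Y_B>y_n-z\}$. Since $k\le k_0$ on $\Omega_n$, we obtain
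\[
G(y_n-z)\ge(1-o(1))\,e^{|\theta|(1-\eps)}\,G(y_n).
\]
Apply the last inequality to the sequence $y_n+z$. The lemma follows by optimising over $\theta$ and letting $\eps\to0$.
\end{proof}

\textbf{2. Blocks and the choice of $\gamma_n$.} We cut the cube into blocks and corridors, as is usual in this subject \cite{BMR1,BMR2,GS}. Place in $Q_n$ cubes $B_1,\dots,B_M$ of side $L$, where $M=\lfloor\ell_n/(L+2R)\rfloor^d=e^{n+o(n)}$, so that the sets $B_j^+$ are disjoint and lie in $Q_n$. The variables $Y_j=Y_{B_j}$ are i.i.d., and we write $Y=Y_1$. The set $\CC$ of the remaining sites satisfies
\begin{equation}\label{corr}
|\CC|\le CML^d\,R/L=CML^dJ^{-3}.
\end{equation}
Define
\[
\gamma_n=\inf\{t:M\,\P\{Y>t\}\le1\},\qquad\bar\nu_n(z)=M\,\P\{Y>z\gamma_n\}.
\]
By Lemma~\ref{tails}(c),(d), the quantity $M\P\{Y>e^{\beta nv}\}$ tends to infinity for $v<\lambda(1)$ and to zero for $v>\lambda(1)$. Also $\bar\nu_n(1)\le1<\bar\nu_n(z)$ for all $z<1$. With Lemma~\ref{ratio}, this gives
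\begin{equation}\label{norm}
n^{-1}\ln\gamma_n\to\beta\lambda(1),\qquad\bar\nu_n(1)\to1 .
\end{equation}
No other property of $\gamma_n$ is used below.

By Lemma~\ref{ratio} and Helly's theorem, every subsequence has a further subsequence along which $\bar\nu_n$ converges pointwise to a function $\bar\nu$ satisfying \eqref{nub}. By \eqref{al}, $\bar\nu$ is the tail of a L\'evy measure $\nu$ without atoms. If $\alpha_1=\alpha_2=\alpha$, then $\bar\nu_n(z)\to z^{-\alpha}$ along the whole sequence.

\medskip
\textbf{3. Truncated moments.} Let $p\in\{1,2\}$ satisfy $p\beta>\beta_f$; the value $p=2$ always does. By \eqref{al} we can fix $\alpha'\in(\alpha_2,p)$. We claim that
\begin{equation}\label{small}
\limsup_{n\to\infty}M\,\E\bigl((Y/\gamma_n)\wedge\eta\bigr)^p\le C\eta^{p-\alpha'},\qquad0<\eta\le1 .
\end{equation}

There is $\eps>0$ such that $G(y+1)\ge e^{-\alpha'}G(y)$ for all large $n$ and all $y$ with $|y-\beta n\lambda(1)|\le\eps n$. Otherwise we could find a sequence $y_n$ that contradicts Lemma~\ref{ratio}. Choose $r<1$ with $\beta(\lambda(1)-\lambda(r))<\eps$, and put $t_n=e^{\beta n\lambda(r)}$. Iterating the inequality for $G$, we get $\bar\nu_n(z)\le Cz^{-\alpha'}$ for $t_n/\gamma_n\le z\le1$. Therefore
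\[
M\,\E\bigl((Y/\gamma_n)\wedge\eta\bigr)^p\le M\gamma_n^{-p}\,\E(Y\wedge t_n)^p+C\int_0^\eta z^{p-1-\alpha'}dz .
\]
By Lemma~\ref{tails}(e), the first term is at most $\exp\{n(\Psi_r(p\beta)-p\beta\lambda(1))+o(n)\}$. It tends to zero by \eqref{freeze}, and \eqref{small} follows.

\medskip
\textbf{4. The corridors.} For the same $p$, put $Z=((U/\gamma_n)\wedge1)^p$. A block contains $K\ge L^d/J$ sites of one class, and they give independent copies $Z_1,\dots,Z_K$ of $Z$. We have
\[
\bigl((Y/\gamma_n)\wedge1\bigr)^p\ge\Bigl(\sum_{j\le K}Z_j\Bigr)\wedge1\ge1-\prod_{j\le K}(1-Z_j).
\]
Taking expectations and using \eqref{small}, we get $1-e^{-K\E Z}\le C/M$. Hence $\E Z\le CJ/(ML^d)$, and \eqref{corr} gives
\begin{equation}\label{corr2}
\sum_{x\in\CC}\E\bigl((u(x)/\gamma_n)\wedge1\bigr)^p\le CJ^{-2}.
\end{equation}
Take $p=2$. Then $\max_{x\in\CC}u(x)\le\gamma_n$ with probability tending to one. By \eqref{varup}, the variance of $\sum_{x\in\CC}(u(x)\wedge\gamma_n)$ is at most $C\gamma_n^2/J$. Consequently,
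\[
\frac{Y_\CC-m_n'}{\gamma_n}\eqp0,\qquad m_n'=\sum_{x\in\CC}\E(u(x)\wedge\gamma_n).
\]

\textbf{5. Passage to the limit.} Put $m_n=M\E(Y\wedge\gamma_n)+m_n'$ and $X_j=Y_j/\gamma_n$. Pass to a subsequence as in Step~2. For $0<\eta<1$ write
\[
X_j-\E(X_j\wedge1)=\bigl[X_j\wedge\eta-\E(X_j\wedge\eta)\bigr]+\bigl[(X_j-\eta)_+-\E((X_j\wedge1)-\eta)_+\bigr].
\]
By \eqref{small}, the sum of the first brackets has variance at most $C\eta^{2-\alpha'}+o(1)$. Since $\bar\nu_n\to\bar\nu$, the characteristic function of the sum of the second brackets tends to
\[
\exp\int_\eta^\infty\bigl(e^{\mathrm it(z-\eta)}-1-\mathrm it((z\wedge1)-\eta)\bigr)\,\nu(dz).
\]
The integrand is bounded by $C(z^2\wedge1)$, uniformly in $\eta$. Letting $\eta\to0$ and using Step~4, we get $(Y_{Q_n}-m_n)/\gamma_n\eql F_\nu$. This law is neither degenerate nor normal, so the last claim of (ii) follows from the convergence of types theorem. We have proved (ii) and the first part of (i).

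Finally, let $\lambda$ be differentiable at $1$ and let $\beta>\beta_f$. Then $\alpha<1$ by \eqref{al}, and \eqref{small} and \eqref{corr2} hold with $p=1$. Hence $m_n/\gamma_n\to\int(z\wedge1)\,\nu(dz)$. So $\S_n(\beta)/\gamma_n$ converges to the law with Laplace transform
\[
\exp\Bigl\{-\int(1-e^{-tz})\,\nu(dz)\Bigr\}=\exp\{-\Gamma(1-\alpha)t^\alpha\}.
\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{normal} and Remark~\ref{corner}}\label{pf:normal}

Now $\S_n(\beta)$ is a sum of $N$ independent copies $X_j$ of $X=e^{\beta V_n(x)}$. In Steps 1--3 we write $V_n(x)=a_\tau n+\sigma_\tau\sqrt n\,\xi$, where $\xi$ is standard normal and independent of the type $\tau$.

\textbf{1. Part (i).} Put $X'=X\mathbf 1\{\xi\le\sqrt{2n}\}$. Since $N\P\{\xi>\sqrt{2n}\}\to0$, this truncation leaves the sum unchanged with probability tending to one. For $p\in\{1,2\}$,
\[
\E X'^p=\sum_ip_i\,e^{n(p\beta a_i+p^2\beta^2\sigma_i^2/2)}\,\Phi\bigl(\sqrt n(\sqrt2-p\beta\sigma_i)\bigr),
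\]
and $\E X^p$ is the same sum without the factors $\Phi$. Thus $Z=X'^p/(N\E X^p)$ satisfies $N\E Z\to\omega(p\beta)$.

We have $N\E X^p\ge C^{-1}e^{np\beta\lambda(1)}$. So $Z\le C$, and for $\eta>0$ the inequality $Z>\eta$ forces $|\xi-\sqrt{2n}|\le C_\eta/\sqrt n$. Under the measure with density $X^p/\E X^p$, the law of $\xi$ is a mixture of normal laws of variance one. Therefore
\begin{equation}\label{lind}
N\,\E[Z;Z>\eta]\le C_\eta/\sqrt n .
\end{equation}
For $p=1$ this gives $N\E Z^2\to0$, and the first limit follows from Chebyshev's inequality.

For $p=2$, \eqref{lind} is Lindeberg's condition. Also $(\E X)^2=o(\E X^2)$, and by the Cauchy--Schwarz inequality $N\E(X-X')=o((N\E X^2)^{1/2})$. The second limit follows.

\textbf{2. Part (iii).} Let $\alpha$ and $\gamma_n$ be given by \eqref{gam}, for any $\beta>0$. The event $X>z\gamma_n$ means that $V_n(x)>n\lambda(1)+v_n$, where
\[
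\frac{\sqrt2\,v_n}{\sigma_*}=\alpha\ln z+\ln\frac{p_*}{2\sqrt{\pi n}} .
\]
A component with $a_i+\sqrt2\sigma_i<\lambda(1)$ contributes an exponentially small amount to $N\P\{X>z\gamma_n\}$. A component with $a_i+\sqrt2\sigma_i=\lambda(1)$ contributes
\[
(1+o(1))\,\frac{p_i}{2\sqrt{\pi n}}\,e^{-\sqrt2v_n/\sigma_i}.
\]
This tends to $z^{-\alpha}$ if $\sigma_i=\sigma_*$, and it is $O(n^{(\sigma_*/\sigma_i-1)/2})=o(1)$ otherwise. Hence
\begin{equation}\label{tail}
N\,\P\{X>z\gamma_n\}\to z^{-\alpha},\qquad z>0 .
\end{equation}
If $\beta>\beta_f/2$, Steps 3 and 5 of Section~\ref{pf:stable} apply with single sites as blocks, $M=N$ and no corridors, because \eqref{norm} holds. This proves (iii).

\textbf{3. Part (ii).} By Theorem~\ref{clt}(ii), only the case $2\beta=\beta_f$ remains. In this case $P(2\beta)=2\beta\lambda(1)$. Since $\lambda_-'(1)=\sigma_*/\sqrt2$, we also have $\alpha\le2$. We first show that
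\begin{equation}\label{div}
N\,\E(X\wedge\gamma_n)^2/\gamma_n^2\to\infty .
\end{equation}
If $\alpha=2$, this follows from \eqref{tail} and Fatou's lemma.

If $\alpha<2$, then $\beta_f>1/\lambda_-'(1)$, so the supremum defining $\beta_f$ is attained at some $s<1$. For some $i$ we then have $1-s+2\beta(a_i+\sigma_i\sqrt{2s})=P(2\beta)$. So $s$ maximises the left side over $[0,1]$. Hence $\sqrt{2s}=2\beta\sigma_i$ and $1+2\beta a_i+2\beta^2\sigma_i^2=2\beta\lambda(1)$. On the event $\{\tau=i,\ \xi\le\sqrt{2sn}\}$ we have $X\le\gamma_n$, and
\[
N\,\E\bigl[X^2;\ \tau=i,\ \xi\le\sqrt{2sn}\bigr]\sim\tfrac12p_i\,e^{2\beta n\lambda(1)} .
\]
By \eqref{gam}, this proves \eqref{div}.

Put $t_n=e^{\beta n\lambda(0)}$. Since $\P\{X\le t_n\}\ge1/2$, comparison with an independent copy of $X$ gives
\[
\Var(X\wedge\gamma_n)\ge\tfrac12\E\bigl((X\wedge\gamma_n)-t_n\bigr)_+^2\ge\tfrac14\E(X\wedge\gamma_n)^2-\tfrac12t_n^2 .
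\]
The function $\lambda$ has infinite slope at $0$, so $1+2\beta\lambda(0)<P(2\beta)$ and $Nt_n^2=o(\gamma_n^2)$. Therefore $b_n^2=N\Var(X\wedge\gamma_n)$ satisfies $b_n/\gamma_n\to\infty$. By Lindeberg's theorem, $\sum_j(X_j\wedge\gamma_n)$ is asymptotically normal with variance $b_n^2$. By \eqref{tail}, the sequence $\gamma_n^{-1}\sum_j(X_j-\gamma_n)_+$ is tight. This proves (ii).

\textbf{4. The example in Remark~\ref{corner}.} Take $\gamma_n=e^{\beta n\lambda(1)}$. Then
\[
N\,\P\{X>z\gamma_n\}=N\sum_ip_i\exp\Bigl\{-n\Bigl(1+\frac{\ln z}{\beta\sigma_in}\Bigr)^{\varrho}\Bigr\}\to\sum_ip_iz^{-\varrho/(\beta\sigma_i)},
\]
and we conclude as in Step~2. \qed

\subsection{Proof of Proposition~\ref{dim}}

\textbf{1.} For $\|\psi\|_2=1$ put $\mathcal D(\psi)=2d-\langle\psi,\Delta\psi\rangle\in[0,4d]$. This is the sum of $(\psi(x)-\psi(y))^2$ over the edges of $\Z^d$. We have
\[
\lambda(1)-\lambda(0)=\sup\Bigl\{\sum_x\psi(x)^2\bigl(\varphi(s_x)-\varphi(0)\bigr)-\kappa\mathcal D(\psi):\ \|\psi\|_2=1,\ \sum_xs_x\le1\Bigr\}.
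\]
As a function of $\kappa$, this is non-negative, continuous and non-increasing, and it is positive at $\kappa=0$. Note that $\varphi(w)-\varphi(0)$ lies between two positive multiples of $w^{1/\varrho}$.

Let $d<2\varrho$. Take for $\psi$ the Dirichlet ground state of a cube of side $l$, and put $s_x=l^{-d}$ on this cube. The resulting value is at least $C^{-1}l^{-d/\varrho}-C\kappa l^{-2}$, which is positive for large $l$.

Let $d\ge2\varrho$, and put $\varrho'=\varrho/(\varrho-1)$. Then $d\ge3$ and $2\varrho'\ge2d/(d-2)$. H\"older's inequality and the Sobolev inequality on $\Z^d$ give
\[
\sum_x\psi(x)^2s_x^{1/\varrho}\le\|\psi\|_{2\varrho'}^2\le\|\psi\|^2_{2d/(d-2)}\le C\,\mathcal D(\psi).
\]
So $\lambda(1)=\lambda(0)$ for large $\kappa$. Parts (i) and (ii) now follow from Proposition~\ref{var}(iv) and Theorem~\ref{clt}(ii).

\textbf{2.} For one component, the equality case of H\"older's inequality gives $\lambda(s)=a_1+g(c_1s^{1/\varrho})$, where
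\[
g(r)=\sup_{\|\psi\|_2=1}\bigl\{\kappa\langle\psi,\Delta\psi\rangle+r\|\psi\|_{2\varrho'}^2\bigr\}.
\]
The function with values $\cos t$ and $\sin t$ at two neighbouring sites gives $g(r)\ge\kappa\sin2t+r\cos^2t$, which exceeds $r$ for small $t>0$.

As $r\to\infty$, the functions $\psi$ whose value is at least $r$ satisfy $\|\psi\|_{2\varrho'}\to1$. Hence $\|\psi\|_\infty\to1$ and $\langle\psi,\Delta\psi\rangle\to0$. Thus $g(r)-r$ is convex, positive and tends to zero, so $g_+'<1$. This proves (iii). \qed

\appendix
\section{Comparison with previous research}\label{app}

Consider normal components and $\kappa=0$. Put $A_i(\beta)=1+\beta a_i+\beta^2\sigma_i^2/2$. Then $A=\max_iA_i$ and $P=\max_iP_i$, where $P_i(\beta)=A_i(\beta)$ for $\beta\sigma_i\le\sqrt2$, and $P_i(\beta)=\beta(a_i+\sqrt2\sigma_i)$ otherwise. For the model \eqref{two} this is the formula of Grabchak and Molchanov \cite{GrM}. The inequality $P_i(\beta)\le\beta\lambda(1)$ holds exactly when $\beta$ is at least the smaller root of $A_i(\beta)=\beta\lambda(1)$. Therefore
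\[
\beta_f=\max_i\frac{\lambda(1)-a_i-\sqrt{(\lambda(1)-a_i)^2-2\sigma_i^2}}{\sigma_i^2}.
\]

For the model \eqref{two} we use the notation of \cite{MP}:
\[
\beta_\circ=\frac{2a}{1-\sigma^2},\qquad
\beta_*=a+\sqrt2\sigma-\sqrt{(a+\sqrt2\sigma)^2-2},\qquad
\beta_\diamond=\frac{\sqrt2-a-\sqrt{(\sqrt2-a)^2-2\sigma^2}}{\sigma^2}.
\]
The component with the smaller variance has the larger $A_i$ for $\beta<\beta_\circ$, and the other one has it for $\beta>\beta_\circ$. Also, $A(\beta)=P(\beta)$ if and only if $\beta\sigma_i\le\sqrt2$ for some $i\in I(\beta)$. It follows that $\beta^+$ is the middle one of the numbers $\sqrt2$, $\sqrt2/\sigma$ and $\beta_\circ$. Put
\[
a_-=\frac{1-\sigma^2}{\sqrt2}\ <\ a_0=\sqrt2(1-\sigma)\ <\ a_+=\frac{1-\sigma^2}{\sqrt2\,\sigma}.
\]
The six zones of \cite{MP} and the critical values in them are as follows.
\begin{center}
\begin{tabular}{clcc}
\hline
Zone & Parameters & $\beta^+$ & $\beta_f$\\
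\hline
1 & $a>a_+$ & $\sqrt2/\sigma$ & $\sqrt2/\sigma$\\
2 & $\sigma>1$, $a_0<a<a_+$ & $\beta_\circ$ & $\beta_*$\\
3 & $\sigma>1$, $a_-<a<a_0$ & $\beta_\circ$ & $\sqrt2$\\
4 & $a<a_-$ & $\sqrt2$ & $\sqrt2$\\
5 & $\sigma<1$, $a_-<a<a_0$ & $\beta_\circ$ & $\beta_\diamond$\\
6 & $\sigma<1$, $a_0<a<a_+$ & $\beta_\circ$ & $\sqrt2/\sigma$\\
\hline
\end{tabular}
\end{center}

Theorems 4.1--4.3 of \cite{MP} concern $h_n=0$. They give the law of large numbers for $\beta<\beta^+$, the central limit theorem for $\beta<\beta^+/2$, and stable convergence for $\beta>\beta_f/2$ and $a\ne a_0$. Our results show that none of the three thresholds can be improved, and that they remain the same for all $h_n=o(n)$.

If $a_-<a<a_+$, then $\beta_\circ$ lies strictly between $\sqrt2$ and $\sqrt2/\sigma$. Hence $P(\beta_\circ)=A_i(\beta_\circ)>\beta_\circ(a_i+\sqrt2\sigma_i)$ for both $i$, and so $\beta^+<\beta_f$. Thus the intermediate normal phase occurs throughout zones 2, 3, 5 and 6. For example, if $\sigma=2$ and $a=-3/2$, it occupies the interval $1/2<\beta<\sqrt2/2$, together with its right endpoint when $h_n=0$.

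Proposition~\ref{normal} also settles the boundaries between the zones. On the curve $a=a_0$, the component with the smaller variance determines the stable limit. Remark~4.4 of \cite{MP} states that the constant at the critical point is $1/2$. Indeed, $\omega(\beta^+)=1/2$ for $a\ne a_\pm$. On the two remaining curves, $\omega(\beta^+)=3/4$ if $\beta_\circ=\sqrt2/\max\{1,\sigma\}$, and $\omega(\beta^+)=1/4$ if $\beta_\circ=\sqrt2/\min\{1,\sigma\}$.

\end{document}
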